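# DEFERRED RANK ONE UPDATES WITHIN A POLYLOGARITHMIC FACTOR OF THE BEST SCHEDULE

Claude

*Autonomous unpublished manuscript*

**Abstract** An interior point method with partial updating approximates its $m\times m$ normal matrix by reweighting the $n$ columns of the constraint matrix. It pays one rank one update for each weight it changes. We ask how close an updating rule can come to the best schedule chosen in hindsight. For fixed $1\le\kappa<\rho$ and true weights in $[2^{-L},2^L]$, we give a randomized rule that always approximates within a factor $\rho$. With high probability it makes $O(\ln^2(2m)\ln(2n)+\ln(2L))$ times as many updates as the best schedule with factor $\kappa$, even if the iterates depend on its earlier choices. On general weight sequences, with $\kappa>1$ and $n\ge2m$, every rule loses a factor $\Omega(\min\{m,\ln n\})$. A rule that only copies current weights loses a factor $\Omega(n)$ already for $m=3$, whatever its priorities. These results count updates, not arithmetic operations.

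## 1. Introduction

Karmarkar [12] replaced the scaling matrix $D^k$ of iteration $k$ by an approximation $\tilde D^k$ with

$$1/\rho\le \tilde D^k_{ii}/D^k_{ii}\le\rho. \tag{1.1}$$

Changing one entry of $\tilde D$ is a rank one update of the normal matrix $A\tilde D^2A^T$. Anstreicher and Bosch [2] combined this device with line searches. Mehrotra [15] showed that an entry violating (1.1) can wait until a step fails, and that the waiting entries can be served in any order without losing the bound of $O(nL)$ updates. He noted that priorities could be devised and that deferral might save updates in practice.

This raises a question. *Once (1.1) is given up, how close can a rule come to the smallest number of updates that would have sufficed?*

We study the normal matrix itself. Let $A$ be $m\times n$, of rank $m$, with nonzero columns $a_i$, and put $H(w)=\sum_iw_ia_ia_i^T$. Iteration $k$ presents weights $d^k\in[2^{-L},2^L]^n$, where $L\ge1$. These are the squared entries of $D^k$. Write $H_k=H(d^k)$. We call $w\ge0$, or the matrix $H(w)$, **$\kappa$-valid** at iteration $k$ if

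$$\kappa^{-1}H_k\preceq H(w)\preceq\kappa H_k. \tag{1.2}$$

A **schedule** is a sequence $w^0=0,w^1,\dots,w^T$. Its cost is the number of pairs $(k,i)$ with $w_i^k\ne w_i^{k-1}$. Let $\mathrm{OPT}_\kappa(T)$ be the least cost of a schedule that is $\kappa$-valid at iterations $1,\dots,T$. A **rule** must choose $w^k$ before it sees $d^{k+1}$.

In this paper we give a randomized rule which, for fixed $1\le\kappa<\rho$, is always $\rho$-valid and with high probability costs $O(\Phi\cdot\mathrm{OPT}_\kappa(T))$, where

$$\Phi=\ln^2(2m)\ln(2n)+\ln(2L).$$

The weights may move arbitrarily within their range and may react to the rule. Section 4 shows that, for $\kappa>1$ and $n\geq 2m$, a factor $\Omega(\min\{m,\ln n\})$ is unavoidable. It also shows that priorities alone do not suffice. A rule that only writes current values, as in [2, 12, 15], can lose a factor $\Omega(n)$. The sequences in Section 4 are not claimed to be iterates of a linear programming method.

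Earlier analyses bound the work by how far the weights or matrices move. This is so for the preconditioned method of Anstreicher [1], the sampling method of Lee and Sidford [14], and the batched updates of Cohen, Lee and Song [7]. It is also so for Vladu [20], who follows Dunagan and Harvey [8] in making general rank one corrections after failed steps. Baryamureeba, Steihaug and Zhang [4] give guidelines for choosing a low rank correction. To our knowledge, no earlier rule for (1.2) has been compared with the best schedule on each sequence.

The closest work is that of Bhattacharya, Buchbinder, Levin and Saranurak [6]. They follow changing packing and covering constraints with nearly optimal $\ell_1$ movement. Step 1 below is a version of their method and of shifting Winnow [3]. Two further ideas are needed here.

First, our cost counts changed entries, however large the changes are. Lemma 3.2 turns this count into $\ell_1$ movement by cutting columns into pieces of small leverage, the quantity used for sampling in [19].

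Second, the randomized roundings in [6] assume that the input ignores the algorithm's choices, which interior point iterates do not. For some packing problems such dependence forces a linear loss [9]. We resample after failures, in the manner of Moser and Tardos [16]. Probst Gutenberg, Yeh and Zöcklein [18] count such resamplings in graph sparsification by a union bound over transcripts, obtaining a bound per input change. Our transcript describes the unknown optimal schedule in place of the input. It describes the failed directions up to Gaussian noise, as in PAC-Bayes margin bounds [13].

**Notation:** A **piece** is a pair $v=(i,r)$ with $r\in\mathbb Z$. Its vector is $a_v=2^{r/2}a_i$, and its **size** at iteration $k$ is $\ell_k(v)=a_v^TH_k^{-1}a_v$. For a finitely supported $y\geq0$ on the pieces, put

$$y(S)=\sum_{v\in S}y_v,\qquad |y|=\sum_vy_v,\qquad G(y)=\sum_vy_va_va_v^T.$$

Thus $G(y)=H(w)$ for $w_i=\sum_r2^ry_{(i,r)}$. Implied constants depend only on $\kappa$ and $\rho$.

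## 2. The Algorithm and its Number of Updates

Choose $\epsilon\in(0,1/8]$ so that the interval $I=[(1-4\epsilon)/\kappa,\,(1+4\epsilon)\kappa]$ lies in $(1/\rho,\rho)$. There is then a constant $\gamma\in(0,1]$ such that

$$|Z-Y|\ge\gamma(1+Y+Z)\quad\text{whenever }Y\in I,\ Z\ge0,\ Z\notin[1/\rho,\rho]. \tag{2.1}$$

Set

$$K=6\kappa^3,\quad \alpha=\frac\gamma{50},\quad \beta=\frac\gamma{10},\quad p=\frac{\gamma}{20K^2\rho m},\quad \omega=\frac{\gamma}{10K\rho m},$$

$$\Lambda=\frac{\gamma}{5\ln(K/\omega)},\qquad \eta=\frac{\beta\Lambda}{2K(2+\alpha^{-2}\ln(2/p))},\qquad \delta=\frac{\epsilon}{8\kappa^4n\eta}. \tag{2.2}$$

Note that $1/\eta=\Theta(\ln^2(2m))$. Define two windows of pieces,

$$E_k=\{v:\eta/(2\kappa)\le\ell_k(v)\le2\kappa\eta\}\ \subset\ R_k=\{v:\eta/K\le\ell_k(v)\le K\eta\}.$$

The algorithm keeps a fractional **guide** $y$ and an integer **stock** $z$. Maximizers and minimizers below are taken over $u^TH_ku=1$, so they are generalized eigenvectors.

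**Algorithm 2.1:**

Input: $A,\kappa,\rho$. Set $y=z=0$.

For $k=1,2,\dots$ do:

**Step 0.** If $G(z)$ is $\rho$-valid, go to Step 4.

**Step 1.** Set $y_v:=0$ for $v\notin E_k$. While some value $u^TG(y)u$ lies outside $I$, do the following.

- If the maximum lies above $I$, take a maximizer $u$ and $\sigma=-1$. Otherwise take a minimizer $u$ and $\sigma=1$.
- For $v\in E_k$ set
$$y_v:=\max\Big\{0,\ (y_v+\delta)\exp\Big(\sigma\epsilon\,\frac{(a_v^Tu)^2}{2\kappa\eta}\Big)-\delta\Big\}.$$

**Step 2.** Set $z_v:=0$ for $v\notin R_k$.

**Step 3.** While $G(z)$ is not $\rho$-valid, do the following.

- If the maximum of $u^TG(z)u$ exceeds $\rho$, take a maximizer $u$ and $\sigma=1$. Otherwise take a minimizer $u$ and $\sigma=-1$.
- Put $S_\theta=\{v:(a_v^Tu)^2\ge\theta\}$ and $B_\theta=S_{(1-\alpha)^2\theta}\setminus S_{(1+\alpha)^2\theta}$. Find $\theta\in[\omega\eta,K\eta]$ with
$$\sigma\,(z-y)(S_\theta)\ \ge\ 2\beta\,(y+z)(S_\theta)+2(y+z)(B_\theta)+2p\,|y+z|+\Lambda/\theta. \tag{2.3}$$
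- Independently for each $v\in S_\theta$, replace $z_v$ by $\lfloor y_v\rfloor$ or $\lceil y_v\rceil$, at random with mean $y_v$.

**Step 4.** Set $w_i^k:=\sum_r2^rz_{(i,r)}$ and make one rank one update for each changed entry.

End

The logic is as follows. Nothing is done until the approximation fails. We call an iteration in which it fails **active**. The guide then learns which pieces are useful, at no cost in updates. The stock is redrawn only on pieces that have a large product with a failed direction. We call each such redrawing a **test**. A failed direction thus decides both which variables are updated and what values they receive.

**Theorem 2.1.** *Fix $1\le\kappa<\rho$ and $L\ge1$. Let each $d^k\in[2^{-L},2^L]^n$ depend arbitrarily on the past, including past random choices. Almost surely every iteration of Algorithm 2.1 ends, with a $\rho$-valid $w^k$ that has $O(m\ln^2(2m))$ nonzero entries. For each $\lambda>0$, with probability at least $1-2e^{-\lambda}$, the number of updates in the first $T$ iterations is*

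$$O(\Phi\cdot\mathrm{OPT}_\kappa(T)+\lambda)\quad\text{simultaneously for all }T.$$

**Proof:** By Theorem 3.1 below, this bound holds for the number of loop passes and for the number of units ever placed in the stock. Since $\mathrm{OPT}_\kappa(T)\le nT$, letting $\lambda\to\infty$ gives termination, and validity is the exit condition. An entry of $w$ changes only when a unit is placed or removed, and each unit is removed at most once. Finally, an active iteration ends with $z$ supported on $R_k$. Hence $|z|\eta/K\le\operatorname{tr}H_k^{-1}G(z)\le\rho m$. □

Each pass needs one generalized eigenvector and polynomially many further real operations. We do not claim that this overhead is as small as the cost of an update.

**Corollary 2.2.** *For fixed $1\le\kappa<\rho$ and given $A$ and $L$, there exists a deterministic $\rho$-valid rule of cost $O(\Phi\cdot\mathrm{OPT}_\kappa(T))$ on every sequence.*

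**Proof:** We use the argument of Ben-David et al. [5]. One player chooses $d^k$, and the other answers with a $\rho$-valid $w^k$. The first wins if the bound of Theorem 2.1 with $\lambda=1$ is exceeded at some finite $T$. This game is open, hence determined [10]. A winning strategy for the first player would defeat Algorithm 2.1 with probability one, although $2/e<1$. So the second player has a winning strategy. □

This argument gives existence only. We next apply the randomized rule to the linear program

$$\text{maximize } b^T\pi\quad\text{s.t.}\quad A^T\pi+s=c,\quad s\ge0.$$

Assume that it and its dual have interior feasible points, and let $s(\mu)$ be the slacks on the central path. With $S=\operatorname{diag}(s)$, put

$$H=AS^{-2}A^T,\qquad g=AS^{-1}\mathbf 1-b/\mu,\qquad \Delta=(g^TH^{-1}g)^{1/2}.$$

**Corollary 2.3.** *Fix $\kappa_0\ge1$, and put $\kappa=2\kappa_0$, $\rho=3\kappa_0$ and $\Delta_0=1/(6\rho^2)$. Suppose $2^{1-L}\le s_i(\mu)^{-2}\le2^{L-1}$ for all $i$ and all $\mu\in[\mu_1,\mu_0]$. Let $N$ be the least cost of a piecewise constant $w(\mu)$, starting from zero, that is $\kappa_0$-valid for $AS(\mu)^{-2}A^T$ on this interval.*

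*From an interior point with $\Delta\le\Delta_0$ at $\mu_0$, one can reach a point with $\Delta\le\Delta_0$ at $\mu_1$ in $O(1+\sqrt n\ln(\mu_0/\mu_1))$ iterations. With probability at least $1-2e^{-\lambda}$, this takes $O(\Phi N+\lambda)$ updates.*

**Proof:** At each iteration give $d_i=s_i^{-2}$ to Algorithm 2.1 and set $\pi:=\pi-h$, where $h=\rho^{-1}H(w)^{-1}g$. Put $r=S^{-1}A^Th$. Validity gives $\|r\|\le\Delta$ and $\|g-Hh\|_{H^{-1}}\le(1-\rho^{-2})\Delta$.

The new slacks are $s_i(1+r_i)>0$. The new gradient is $g-Hh+AS^{-1}(r_i^2/(1+r_i))_i$. Therefore

$$\Delta^+\le(1+\Delta)\Big((1-\rho^{-2})\Delta+\frac{\Delta^2}{1-\Delta}\Big)\le(1-\rho^{-2})\Delta+3\Delta^2\le\Big(1-\frac1{2\rho^2}\Big)\Delta_0.$$

Dividing $\mu$ by $1+\vartheta$ adds at most $2\vartheta\sqrt n$ to $\Delta$. So any $\vartheta\le\Delta_0/(4\rho^2\sqrt n)$ preserves $\Delta\le\Delta_0$, which gives the iteration bound.

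By [17, Theorem 4.1.13], $\|S^{-1}(s(\mu)-s)\|\le\Delta/(1-\Delta)\le1/5$. Each $d_i$ is thus within a factor 2 of $s_i(\mu)^{-2}$. Hence $w(\mu)$ supplies a $\kappa$-valid schedule of cost at most $N$, and Theorem 2.1 applies. □

For $\kappa_0>1$, condition (1.1) gives the classical bound $N=O(n+n\ln(\mu_0/\mu_1))$. The corollary also captures any saving beyond this that a particular program allows, up to the factor $O(\Phi)$ and without knowing $N$.

## 3. Analysis of the Algorithm

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, the following holds with probability at least $1-2e^{-\lambda}$. At every moment of every iteration $T$, the number of passes through Steps 1 and 3 and the number of units placed in the stock are both $O(\Phi\cdot\mathrm{OPT}_\kappa(T)+\lambda)$.*

The proof uses five lemmas, each of which holds for every realization of the run. Fix $T$ and an optimal $\kappa$-valid schedule, and let $N=\mathrm{OPT}_\kappa(T)\ge m$. Restrict the schedule to the active iterations, which does not increase its cost. In this section $w$ denotes this schedule.

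**Lemma 3.2.** *For each active $k$ there is a vector $y^{*k}\ge0$, supported on $E_k$, with $G(y^{*k})=H(w^k)$ and entries at most $2/\eta$. The total $\ell_1$ movement of these vectors, starting from zero, is $O(N/\eta)$.*

**Proof:** Put $\psi(x)=\max\{0,1-|x|\}$ and $\chi(x)=2^{-x}\psi(x)$. For $w=w^k$, let $\tau_i=a_i^TH(w)^{-1}a_i$ and define

$$y^*_{(i,r)}=2^{-r}w_i\,\psi\big(r+\log_2(\tau_i/\eta)\big)=\frac{w_i\tau_i}{\eta}\,\chi\big(r+\log_2(\tau_i/\eta)\big).$$

The integer translates of $\psi$ sum to one, so $G(y^*)=H(w)$. On the support, $2^r\tau_i\in(\eta/2,2\eta)$, so (1.2) places the support in $E_k$. We have $w_i\tau_i\le1$, $\sum_iw_i\tau_i=m$ and $\sum_r\chi(r+x)\le2$. Thus column $i$ carries mass at most $2/\eta$, and the first vector has mass at most $2m/\eta$.

Now let consecutive weights $w,w'$ differ in $h$ entries. Those columns contribute at most $4h/\eta$ to the movement. Consider an unchanged column, say with $\tau_i\le\tau_i'$. Since $\chi$ is Lipschitz and supported on $[-1,1]$, this column contributes

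$$O(1/\eta)\big(w_i(\tau_i'-\tau_i)+w_i\tau_i\ln(\tau_i'/\tau_i)\big)=O(1/\eta)\,w_i|\tau_i'-\tau_i|.$$

Let $C$ have the columns $\sqrt{w_i}\,a_i$ for the unchanged $i$. Both $C^TH(w)^{-1}C$ and $C^TH(w')^{-1}C$ lie between zero and the identity. Their difference therefore has norm at most 1, and it has rank at most $h$. The absolute values of its diagonal entries sum to at most its trace norm. Hence $\sum w_i|\tau_i'-\tau_i|\le h$ over the unchanged columns. □

**Lemma 3.3.** *Through iteration $T$, Step 1 makes $O(N\ln(2n))$ passes. The total $\ell_1$ movement $V$ of the guide is $O(N\ln(2n)/\eta)$.*

**Proof:** Put $q=y+\delta$ and $q^*=y^*+\delta$, and consider

$$\Psi=\sum_v\big(q_v^*\ln(q_v^*/q_v)-q_v^*+q_v\big)\ge0.$$

Initially $\Psi=0$. An entry $y_v$ increases only in a pass that begins with $G(y)\preceq2\kappa H_k$, and then $y_v\le4\kappa^2/\eta$ before the pass. So all $q_v$ and $q_v^*$ stay in $[\delta,O(n\delta)]$. Since $\partial\Psi/\partial q_v^*=\ln(q_v^*/q_v)$, Lemma 3.2 shows that the changes of $y^*$ raise $\Psi$ by $O(N\ln(2n)/\eta)$ in total. Clearing $y$ outside $E_k$ does not raise $\Psi$, because $y^{*k}$ vanishes there.

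For a pass, put $\bar\ell=2\kappa\eta$. Let $c_v=(a_v^Tu)^2/\bar\ell\in[0,1]$ on $E_k$, and $c_v=0$ elsewhere. Since $|E_k|\le4\kappa^2n$,

$$\delta\sum_vc_v\le\frac{\epsilon}{\kappa\bar\ell},\qquad \frac1{\kappa\bar\ell}\le c^Ty^*\le\frac\kappa{\bar\ell}.$$

If $\sigma=1$, then $c^Tq\le(1-3\epsilon)/(\kappa\bar\ell)$. The change of $\Psi$ is at most

$$-\epsilon\,c^Tq^*+\epsilon(1+\epsilon)\,c^Tq\le-\frac{2\epsilon^2}{\kappa\bar\ell},$$

and $|y|$ grows by at most $\epsilon/(\kappa\bar\ell)$.

If $\sigma=-1$, then before truncation at zero the change of $\Psi$ is at most

$$\epsilon\,c^Tq^*-\epsilon(1-\epsilon/2)\,c^Tq\le\frac{\epsilon\kappa}{\bar\ell}\big(1+\epsilon-(1-\epsilon/2)(1+4\epsilon)\big)\le-\frac{2\epsilon^2\kappa}{\bar\ell}.$$

Truncation raises $q_v$ to $\delta\le q_v^*$, which cannot raise $\Psi$.

Every pass therefore lowers $\Psi$ by $\Omega(1/\eta)$, and this bounds the number of passes. Finally, $V$ is at most twice the total upward movement of $y$. □

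**Lemma 3.4.** *In Step 3, a threshold satisfying (2.3) exists and can be found among $O(n)$ candidates.*

**Proof:** Let $Y=u^TG(y)u$, $Z=u^TG(z)u$ and $U=1+Y+Z$. Both $y$ and $z$ are supported on $R_k$. By the choice of $u$, we have $G(z)\preceq\max\{\rho,Z\}H_k$. Taking traces gives

$$|y+z|\le2K\rho mU/\eta.$$

By (2.1),

$$\int_0^\infty\sigma(z-y)(S_\theta)\,d\theta=|Z-Y|\ge\gamma U.$$

The integrand vanishes for $\theta>K\eta$, by the Cauchy–Schwarz inequality. The range $\theta<\omega\eta$ contributes at most $\omega\eta|y+z|\le\gamma U/5$. So the left side of (2.3) has integral at least $4\gamma U/5$ over $[\omega\eta,K\eta]$.

The four terms on the right have integrals at most

$$2\beta(Y+Z),\qquad 2(Y+Z)\big((1-\alpha)^{-2}-(1+\alpha)^{-2}\big),\qquad 4pK^2\rho mU,\qquad \Lambda\ln(K/\omega).$$

Each is at most $\gamma U/5$, and the first is strictly smaller. So (2.3) holds on a set of positive measure.

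Apart from the decreasing term $\Lambda/\theta$, both sides are left continuous step functions with $O(n)$ jumps. It suffices to try the jumps and $K\eta$. □

It remains to show that (2.3) cannot hold too often. For this we describe the run by a short word.

**A rounded schedule.** Put $\varphi_i=2^{-L}/(n\,a_i^T(AA^T)^{-1}a_i)$, so that $H(\varphi)\preceq2^{-L}AA^T\preceq H_k$. Let $\hat w_i$ be the least number $2^h\varphi_i\ge w_i$ with $h$ a nonnegative integer. Then $w\le\hat w\le2w+\varphi$, so

$$\kappa^{-1}H_k\preceq H(\hat w^k)\preceq3\kappa H_k. \tag{3.1}$$

Validity gives $w_i\le\kappa n4^L\varphi_i$. Hence $h\le h_{\max}=\lceil\log_2(\kappa n4^L)\rceil$. Define

$$\hat E(\hat w)=\{v:\ \eta/(6\kappa^2)\le a_v^TH(\hat w)^{-1}a_v\le2\kappa^2\eta\}.$$

By (3.1),

$$E_k\subset\hat E(\hat w^k)\subset R_k. \tag{3.2}$$

**Words.** A word is a finite string of letters. It is read with a current vector $\hat w$, which is initially $\varphi$. There are three kinds of letters.

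- A *move* $(i,h)$, with $0\le h\le h_{\max}$, sets $\hat w_i:=2^h\varphi_i$.
- A *checkpoint* has sign $+1$, and its set is the complement of $\hat E(\hat w)$.
- A *test letter* $(\sigma,\xi)$, with $\xi\in\mathbb R^m$, has sign $\sigma$ and set $\{v:|a_v^T\xi|\ge1\}$.

For the $t$-th test letter and a piece $v$, the **score** is the sign of the first later checkpoint or test letter whose set contains $v$. The score is zero if there is no such letter, or if the word has no $t$-th test letter.

We define a distribution $\mathcal P$ on words that does not depend on the run. At each position choose, with probability $1/5$ each, to stop or to write a move, a checkpoint, a positive test letter or a negative test letter. Moves are uniform. The vector $\xi$ is Gaussian with mean zero and covariance $\nu^2H(\hat w)^{-1}$, where

$$\nu^2=\frac{\alpha^2}{4\kappa^2\eta\ln(2/p)}.$$

The run up to the present moment defines a second distribution $\mathcal Q$. For each active iteration, write the moves that turn the previous $\hat w$ into the present one. If there was a move, write a checkpoint, which we regard as occurring between Steps 1 and 2. Then write one test letter for each test performed. It has the sign of that test, and its $\xi$ is an independent Gaussian with mean $u/\sqrt\theta$ and covariance $\nu^2H(\hat w)^{-1}$. There are at most $N$ moves and at most $N$ checkpoints.

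Call the tests and checkpoints **events**, and number them by $j$. Event $j$ has a sign $\sigma_j$, a guide $y^j$, a true set $S_j$, and the set $\hat S_j$ of its letter. For a checkpoint, $S_j=\hat S_j$. For a test, let $z^j$ be the stock just before it, let $\zeta^j$ be the redrawn values, and let $\theta_j$ and $B_j$ be as in (2.3). For $v\in S_j$, put $e_v^j=\zeta_v^j-y_v^j$, and let $g_v^j$ be the score. At a checkpoint $y^j$ vanishes on $S_j$ by (3.2), and we put $\zeta^j=e^j=0$.

For the analysis, each checkpoint **marks** all units of stock in its set. Let $\bar z^j$ be the unmarked stock just before event $j$. By (3.2), Step 2 removes only marked units. Also, at a test, $\bar z^j+y^j$ is supported on the current $\hat E$.

**Lemma 3.5.** *For every word drawn from $\mathcal Q$, with sums over the tests performed,*

$$\sum_j\sigma_j(z^j-y^j)(S_j)\le\sum_j\sum_{v\in S_j}g_v^je_v^j+2\sum_j(\bar z^j+y^j)(S_j\triangle\hat S_j)+3V.$$

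**Proof:** A marked unit is counted in at most one test, since that test removes it. The number of marked units is the sum of $\sigma_j(\bar z^j-y^j)(S_j)$ over the checkpoints. So the left side is at most

$$\sum_{\text{events }j}\sigma_j(\bar z^j-y^j)(S_j). \tag{3.3}$$

Fix $v$. At the first event whose true set contains $v$, we have $\bar z_v^j=0$. If $j<j'$ are consecutive such events, then $\bar z_v^{j'}=\zeta_v^j$, and so

$$\bar z_v^{j'}-y_v^{j'}=e_v^j+(y_v^j-y_v^{j'}).$$

Let $f_v^j=\sigma_{j'}$, or zero if there is no next such event. Since the guide starts at zero, (3.3) is at most $\sum_j\sum_{v\in S_j}f_v^je_v^j+V$.

Now suppose that $j$ is a test, $v\in S_j$ and $f_v^j\ne g_v^j$. Let $j'$ be the first later event with $v\in S_{j'}\cup\hat S_{j'}$. Then $v\in S_{j'}\triangle\hat S_{j'}$, so $j'$ is a test. Moreover $\bar z_v^{j'}=\zeta_v^j$. Hence

$$(f_v^j-g_v^j)e_v^j\le2\big(\bar z_v^{j'}+y_v^{j'}+|y_v^j-y_v^{j'}|\big).$$

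For fixed $v$ the intervals $(j,j']$ are disjoint. Summing gives the result. □

**Lemma 3.6.** *For every test $j$,*

$$\mathbb E_{\mathcal Q}\,(\bar z^j+y^j)(S_j\triangle\hat S_j)\le(y^j+z^j)(B_j)+p\,|y^j+z^j|.$$

*Furthermore, the relative entropy of $\mathcal Q$ with respect to $\mathcal P$ satisfies*

$$\mathrm{KL}(\mathcal Q\|\mathcal P)\le\sum_{\text{tests }j}\frac{\beta\Lambda}{2\theta_j}+O(N\ln(2nL)).$$

**Proof:** A piece outside $B_j$ lies in $S_j\triangle\hat S_j$ only if $|a_v^T(\xi-u/\sqrt{\theta_j})|>\alpha$. For $v\in\hat E$, the Gaussian variable in this expression is centered and has variance at most $2\kappa^2\eta\nu^2$. The probability is therefore at most $2\exp(-\alpha^2/(4\kappa^2\eta\nu^2))=p$. This proves the first claim.

Relative entropy adds over the letters. Moves, checkpoints and the final stop contribute $O(N\ln(2nL))$. By (3.1), the bound $\theta_j\le K\eta$, and (2.2), a test letter contributes

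$$\ln5+\frac{u^TH(\hat w)u}{2\nu^2\theta_j}\le\frac{K\eta}{\theta_j}\big(2+\alpha^{-2}\ln(2/p)\big)=\frac{\beta\Lambda}{2\theta_j}.\qquad\square$$

**Proof of Theorem 3.1.** Lemma 3.3 bounds the passes of Step 1. If $\zeta$ is the randomized rounding of a number $y\ge0$, then

$$\mathbb E\exp\big(x(\zeta-y)\big)\le\exp(x^2y)\quad\text{for }|x|\le1. \tag{3.4}$$

Number the tests of the run by $t=1,2,\dots$. A fixed word $W$ has a fixed array of scores $g_v^t(W)\in\{-1,0,1\}$. The set and the guide of each test are determined before its redrawing. So by (3.4),

$$X_J(W)=\exp\sum_{t\le J}\sum_{v\in S_t}\big(\beta g_v^t(W)e_v^t-\beta^2y_v^t\big)$$

is a nonnegative supermartingale in $J$ with initial value 1. We keep it constant if the tests cease. Its average over $\mathcal P$ is also such a supermartingale. By Ville's maximal inequality, with probability at least $1-e^{-\lambda}$ this average never exceeds $e^\lambda$. In the same way, (3.4) with $x=1$ gives, with probability at least $1-e^{-\lambda}$,

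$$\sum_{t\le J}\zeta^t(S_t)\le2\sum_{t\le J}y^t(S_t)+\lambda\quad\text{for all }J. \tag{3.5}$$

Assume that both statements hold, and consider any moment, after $J$ tests. The Donsker–Varadhan inequality

$$\mathbb E_{\mathcal Q}\ln X_J\le\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\mathbb E_{\mathcal P}X_J$$

holds for every $\mathcal Q$. In particular it holds for the one built from the realized run and its optimal schedule. Thus

$$\mathbb E_{\mathcal Q}\sum_{t\le J}\sum_{v\in S_t}g_v^te_v^t\le\beta\sum_{t\le J}y^t(S_t)+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\lambda}{\beta}.$$

Average Lemma 3.5 over $\mathcal Q$, and insert this bound and Lemma 3.6. Bound the left side from below by summing (2.3). The terms containing $B_t$ and $p$ cancel, and we obtain

$$\beta\sum_{t\le J}(y^t+z^t)(S_t)+\sum_{t\le J}\frac{\Lambda}{2\theta_t}\le3V+O(N\ln(2nL)+\lambda).$$

By Lemma 3.3 the right side is $O(\Phi N+\lambda)$. Since $\Lambda/(2\theta_t)\ge\Lambda/(2K\eta)\ge1$, this bounds $J$. With (3.5) it also bounds the number of units placed. □

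## 4. Lower Bounds

In this section $1<\kappa\le\rho$ are fixed. The sequences are drawn in advance and have $L=O(\ln n)$. The rules may be randomized.

Both constructions give positive weights to a few columns, which form a matrix $H^\circ$ with least eigenvalue at least $n^{-O(1)}$. All other columns receive a common weight $\iota=n^{-O(1)}$. The entries of $A$ are polynomially bounded, so we can take $\iota$ small enough that

$$H^\circ\preceq H_k\preceq\min\{2,\sqrt\kappa\}\,H^\circ. \tag{4.1}$$

**Theorem 4.1.** *For $m\ge2$ and $n\ge2m$, there are a matrix $A$ and a distribution on sequences for which every $\rho$-valid rule has expected cost $\Omega(\min\{m,\ln n\})$ times the largest value of $\mathrm{OPT}_\kappa$ on these sequences.*

**Proof:** Let $q$ be the largest integer with $2q\le m$ and $q2^q\le n/2$. Then $q=\Theta(\min\{m,\ln n\})$. Name $2q$ of the unit vectors $e_1,\dots,e_q,f_1,\dots,f_q$. The columns of $A$ are the $f_l$ and, for each $j\le q$, the group

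$$e_j+\sum_lx_lf_l,\qquad x\in\{0,1\}^q.$$

Add the other $m-2q$ unit vectors, always with weight 1. Fill up with copies of $f_1$, always with weight $\iota$. Let $M=Cq^2>4\rho^2$, where $C$ is a large constant.

A phase draws independent uniform strings $x^1,\dots,x^q$ and lasts $q$ iterations. Its $l$-th iteration gives weight $1/M$ to $f_l$ and weight $M$ to the other $f_{l'}$. In group $j$ it gives weight 1 to the string $x^j$ with all bits after the $l$-th set to zero. Recovering the unit vectors from these columns shows that the least eigenvalue of $H^\circ$ is $\Omega(1/(q^2M))$.

A schedule that knows the strings uses the full $x^j$ throughout the phase, and uses zero in place of $\iota$. For any $u$, this changes the $q$ products of $u$ with the group columns by a vector of norm at most

$$q\Big(\sum_{l'>l}(f_{l'}^Tu)^2\Big)^{1/2}\le C^{-1/2}(u^TH^\circ u)^{1/2}.$$

For large $C$ its matrix is thus within a factor $\sqrt\kappa$ of $H^\circ$, and it is $\kappa$-valid by (4.1). Over $P$ phases it costs at most $m+4qP$.

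Now consider a $\rho$-valid $w$. Taking $u=e_j$ shows that group $j$ always carries weight at least $1/\rho$. At the $l$-th iteration of a phase take $u=f_l-\sum_jx_l^je_j$, for which $u^TH_ku\le2/M$. This shows that the columns of group $j$ with $x_l\ne x_l^j$ carry weight at most $2\rho/M<1/(2\rho)$.

Just before this iteration, unless it is the very first, the columns with one of the two values of $x_l$ carry at least $1/(2\rho)$. The bit $x_l^j$ is independent of the past. So with probability at least $1/2$ the rule must change an entry of group $j$. Its expected cost is at least $(qP-1)q/2$. Any $P\ge m$ gives the result. □

Call a rule or schedule **copying** if each entry it changes receives either zero or the current value $d_i^k$. Every priority rule for the deferred updates of [15] is copying.

**Theorem 4.2.** *For $m=3$ and all large $n$, there are a matrix $A$ and a distribution on sequences with the following property. Each sequence has a $\kappa$-valid copying schedule of cost at most some number $N$, while every $\rho$-valid copying rule has expected cost $\Omega(nN)$.*

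**Proof:** Let $q=\lceil16\rho^2\rceil$ and $h=\lfloor(n-2-q)/(2q)\rfloor$. Denote the unit vectors by $e,f_1,f_2$. The columns are $f_1$, $f_2$ and, for each $r=1,\dots,q$:

- one column $c_r=e+rf_1+rf_2$;
- $h$ copies of $e+rf_1$;
- $h$ copies of $e+rf_2$.

Fill up as before. Let $M\ge8\rho^2$ be a large constant, and take $\iota\le\min\{1/h,1/(4\rho)\}$.

Iteration $k\le q$ gives weight 1 to $c_k$ and weight $M$ to $f_1$ and $f_2$. Then $r$ is drawn uniformly, and $P$ iterations follow, alternating between types $l=1$ and $l=2$. Type $l$ gives weight $1/h$ to each copy of $e+rf_l$, weight $1/M$ to $f_l$, and weight $M$ to the other $f$.

A schedule that knows $r$ follows the first $r$ iterations, using zero in place of $\iota$. It then keeps $c_r$ and copies only the weights of $f_1$ and $f_2$. The column $c_r$ differs from the column in use by a bounded combination of vectors of weight $M$. So the estimate in the previous proof gives $\kappa$-validity for large $M$. The cost is at most $N=2q+2+2P$.

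Now consider a $\rho$-valid copying rule. After iteration $q$, the vector $u=e$ shows that $c_1,\dots,c_q$ together carry weight at most $2\rho$. So with probability at least $1/2$, the column $c_r$ carries at most $1/(4\rho)$. Copying can never raise it above this value again. Assume that this case occurs.

In an iteration of type $l$, the columns involving $e$ carry at least $1/\rho$. The vector $u=f_l-re$ shows that those among them whose $f_l$-coordinate is not $r$ carry at most $2\rho/M\le1/(4\rho)$. Therefore the copies of $e+rf_l$ carry at least $1/(2\rho)$ in type $l$, and at most $1/(4\rho)$ in the other type.

Each copy carries at most $1/h$. So each of the last $P-1$ iterations needs at least $h/(4\rho)=\Omega(n)$ changes. Any $P\ge q$ gives the result. □

For $\rho\ge\kappa^2$, Theorem 4.2 is tight. Consider the rule that copies all $n$ weights whenever validity fails. Between two of its failures every $\kappa$-valid schedule must change, since otherwise the two normal matrices would be within a factor $\kappa^2$. This rule therefore costs at most $n\cdot\mathrm{OPT}_\kappa(T)$. In the worst case, no choice of priorities improves on full refactorization by more than a constant factor in this comparison.

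For general rules, with $m\ge\ln n$ and $L$ polynomial in $n$, the upper and lower bounds differ by a factor $O(\ln^2(2m))$. We have not closed this gap.

## References

[1] K.M. Anstreicher (1999). "Linear programming in $O([n^3/\ln n]L)$ operations," *SIAM Journal on Optimization,* 9, 803-812.

[2] K.M. Anstreicher and R.A. Bosch (1992). "Long steps in an $O(n^3L)$ algorithm for linear programming," *Mathematical Programming,* 54, 251-265.

[3] P. Auer and M.K. Warmuth (1998). "Tracking the best disjunction," *Machine Learning,* 32, 127-150.

[4] V. Baryamureeba, T. Steihaug and Y. Zhang (1999). "Properties of a class of preconditioners for weighted least squares problems," Technical Report, Department of Informatics, University of Bergen.

[5] S. Ben-David, A. Borodin, R. Karp, G. Tardos and A. Wigderson (1994). "On the power of randomization in on-line algorithms," *Algorithmica,* 11, 2-14.

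[6] S. Bhattacharya, N. Buchbinder, R. Levin and T. Saranurak (2023). "Chasing positive bodies," arXiv:2304.01889.

[7] M.B. Cohen, Y.T. Lee and Z. Song (2021). "Solving linear programs in the current matrix multiplication time," *Journal of the ACM,* 68(1).

[8] J. Dunagan and N.J.A. Harvey (2007). "Iteratively constructing preconditioners via the conjugate gradient method," *Proceedings of STOC.*

[9] M. Feldman, G. Kehne, R. Levin and S. Sarkar (2026). "Dynamic contention resolution schemes," arXiv:2609.21993, Appendix D.

[10] D. Gale and F.M. Stewart (1953). "Infinite games with perfect information," in *Contributions to the Theory of Games II,* Princeton University Press, 245-266.

[11] R.A. Bosch and K.M. Anstreicher (1993). "On partial updating in a potential reduction linear programming algorithm of Kojima, Mizuno, and Yoshise," *Algorithmica,* 9, 184-197. (The primal-dual counterpart of [2].)

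[12] N. Karmarkar (1984). "A new polynomial-time algorithm for linear programming," *Combinatorica,* 4, 373-395.

[13] J. Langford and J. Shawe-Taylor (2002). "PAC-Bayes & margins," *Advances in Neural Information Processing Systems,* 15.

[14] Y.T. Lee and A. Sidford (2015). "Efficient inverse maintenance and faster algorithms for linear programming," arXiv:1503.01752.

[15] S. Mehrotra (1992). "Deferred rank one updates in $O(n^3L)$ interior point algorithm," *Journal of the Operations Research Society of Japan,* 35(4).

[16] R.A. Moser and G. Tardos (2010). "A constructive proof of the general Lovász local lemma," *Journal of the ACM,* 57(2).

[17] Y. Nesterov (2004). *Introductory Lectures on Convex Optimization,* Kluwer.

[18] M. Probst Gutenberg, Y.-C. Yeh and G. Zöcklein (2026). "Adaptive sparsifier revisited: $(1\pm\epsilon)$-approximate, fast, and simple," arXiv:2612.15095.

[19] D.A. Spielman and N. Srivastava (2011). "Graph sparsification by effective resistances," *SIAM Journal on Computing,* 40, 1913-1926.

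[20] A. Vladu (2023). "Interior point methods with a gradient oracle," arXiv:2304.04550.
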